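# Assembly Below the Critical Read Length Using a Coverage Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

When reads are sampled uniformly, interleaved repeats longer than the reads prevent assembly at any coverage depth. We ask what remains of this barrier when the sampling density decreases along the genome. Our model has a linear genome, error-free Poisson reads, and a smooth density $w$ of strictly negative slope that stays within 20% of its mean. For a uniformly random genome of length $G$, every such gradient lowers the read length needed with $O(G)$ reads from $2\log_4G$ to $\frac32\log_4G$. With polynomially many reads, it lowers it to $\log_4G$. Strictly between the two new thresholds, if $N$ reads are drawn and $n$ repeats are too long to bridge, the optimal probability of complete reconstruction is asymptotically
$$\exp\Big(-\frac{2\pi^2}{3}\,\frac{n^2}{N}\int_0^1\frac{w}{w'^2}\Big).$$
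A polynomial-time algorithm attains this probability knowing only an upper bound on the slope of $w$. For arbitrary genomes we give a quantitative form of Ukkonen's condition and sufficient conditions for reconstruction, which need not match in general.

## 1 Introduction

### 1.1 Problem statement

Bresler, Bresler and Tse [1] showed how the repeats of a genome determine the data needed to assemble it. Their starting point is an observation of Ukkonen [2]. If two interleaved repeats have length at least $L-1$, then exchanging the segments between them leaves the multiset of length-$L$ substrings unchanged. The reads cannot distinguish the two sequences, and this defines a critical read length. For a uniformly random genome the critical length is $2\log_4G$ [3, 4]. Later work approaches the same barrier with noisy reads [5] and with overlap graphs [6].

Non-uniform coverage is listed in [1] as an extension that changes only the probability of bridging a repeat, possibly at some cost in performance. This is correct for the sufficient conditions of that paper. The necessary condition behaves differently. An exchange moves segments to new positions, so if the sampling rate depends on position, it changes the likelihood of the reads.

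Such dependence occurs naturally. In a growing bacterial culture, coverage falls from the origin of replication to the terminus. Skovgaard et al. [7] used this gradient to detect rearrangements and assembly errors, and Kono, Tomita and Arakawa [8] used it to order contigs. The idea that a gradient carries positional information is theirs. We ask a question that seems not to have been studied: **given a coverage gradient, how short can the reads be, and how many are needed for complete reconstruction?**

Let $\mathbf s=s_1\cdots s_G$ be a sequence over four letters, and let $\mathbf s_t^\ell$ be its length-$\ell$ substring starting at $t$. To avoid boundary cases, positions outside $[1,G]$ carry distinct known markers. For each $t\in[-L,G]$ we independently draw $Z_t$ copies of the read $\mathbf s_t^L$, where
$$Z_t\sim\mathrm{Poisson}(\lambda_t),\qquad \lambda_t=\frac NG\,w\Big(\frac tG\Big).$$
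The assembler sees the multiset of reads and knows $G$ and $N$. We call $w$ a *gradient* if it is $C^2$ on an interval containing $[0,1]$ and all the points $t/G$, and
$$\int_0^1w=1,\qquad \tfrac45\le w\le\tfrac65,\qquad 0<\beta_-\le -w'\le\beta_+ .$$
This is an idealization of one arm of a replicating chromosome.

### 1.2 Results

Our main result concerns the random genome, which is the standard benchmark for the problem.

**Theorem 1.** *Fix a gradient $w$. Let $\mathbf s$ be uniformly random, and let $G\to\infty$ with $L/\log_4G\to\alpha\in(0,\infty)$.*

*(a) If $\alpha>3/2$, there are constants $C_0,C_1>0$ such that $N=C_1G$ reads suffice with probability tending to 1, while with $N\le C_0G$ every algorithm succeeds with probability tending to 0.*

*(b) Let $1<\alpha<3/2$, and put $n=\frac38G^24^{-(L-1)}$. If $n^2/N\to\tau\in(0,\infty)$, then the largest success probability of any algorithm, even one that knows $w$, tends to*
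$$e^{-\mu},\qquad \mu=\frac{2\pi^2}{3}\,\tau\int_0^1\frac{w(x)}{w'(x)^2}\,dx .$$

*(c) If $\alpha<1$ and $N\le\exp(G^{\theta})$ for some $\theta<1-\alpha$, then every algorithm succeeds with probability tending to 0.*

*The positive statements in (a) and (b) are achieved by a polynomial-time algorithm that uses only the bound $\beta_+$ on $w$.*

Here $n$ is asymptotically the expected number of maximal repeats of length at least $L-1$. Reads can always be discarded, so (b) gives the minimum number of reads for a fixed error probability $\epsilon$:
$$N\sim\frac{2\pi^2}{3}\cdot\frac{n^2}{\ln\frac1{1-\epsilon}}\int_0^1\frac{w}{w'^2}.$$
For a linear gradient of slope $\beta$ the integral is $\beta^{-2}$. In this regime, therefore, $N$ reads resolve on the order of $\beta\sqrt N$ unbridgeable repeats. The table compares the number of reads needed with and without a gradient.

| $\alpha=L/\log_4G$ | uniform sampling [3, 4] | any gradient |
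|---|---|---|
| $\alpha>2$ | $\Theta(G)$ | $\Theta(G)$ |
| $3/2<\alpha<2$ | impossible | $\Theta(G)$ |
| $1<\alpha<3/2$ | impossible | $G^{4-2\alpha+o(1)}$ |
| $\alpha<1$ | impossible | superpolynomial |

The intuition is as follows. Coverage locates a contig of length $h$ to within about $\sqrt{G^3/(Nh)}$ positions. This equals $h$ at the scale
$$W_0=G/N^{1/3}.$$
An interleaved pair stays ambiguous when its four copies lie within about $W_0$ of each other, and there are about $n^2(W_0/G)^3=n^2/N$ such pairs. The main work is to show that everything else can be resolved efficiently. This includes the many repeats with three or more copies that appear when $\alpha<3/2$.

Sections 2 and 3 give the lower bounds and the algorithm. Both are formulated for arbitrary genomes. Section 4 treats running time and Section 5 discusses the model. The remaining proofs are in the appendix.

## 2 Lower bounds

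### 2.1 Coverage and counting bounds

If $N\le C_0G$ with $C_0$ small, each base is uncovered with probability at least $G^{-1/2}$. These events are independent for bases $L$ apart, so the number of uncovered bases tends to infinity, as in Lander and Waterman [9]. Uncovered bases remain uniform even given the reads and their locations. This proves the negative part of Theorem 1(a).

For part (c), note that there are $O(L4^L)$ possible reads. With high probability, each occurs at most $3N+G$ times. The data thus take one of $e^{o(G)}$ values, whereas there are $4^G$ genomes. This proves (c).

### 2.2 Ukkonen's condition under a gradient

Suppose that $t_1<t_2\le t_3<t_4$ satisfy $\mathbf s_{t_1}^{L-1}=\mathbf s_{t_3}^{L-1}$ and $\mathbf s_{t_2}^{L-1}=\mathbf s_{t_4}^{L-1}$. The case $t_2=t_3$ is a triple repeat. Define the *gaps*
$$a=t_2-t_1,\qquad m=t_3-t_2,\qquad b=t_4-t_3 .$$
The *swap* exchanges the segments $[t_1,t_2)$ and $[t_3,t_4)$. It produces a sequence $\mathbf s'$ in which the read $\mathbf s_t^L$ starts at $t+\delta(t)$, where
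$$\delta=m+b\ \text{ on }[t_1,t_2),\qquad \delta=b-a\ \text{ on }[t_2,t_3),\qquad \delta=-(a+m)\ \text{ on }[t_3,t_4),$$
and $\delta=0$ elsewhere. The *energy* of the swap is
$$E=\sum_t\delta(t)^2=(a+m)(m+b)(a+b).$$

**Theorem 2.** *Let $\mathbf s$ be any sequence with such a swap, and suppose $\mathbf s'\ne\mathbf s$. The error probabilities of any algorithm on $\mathbf s$ and on $\mathbf s'$ sum to at least*
$$\frac12\exp\Big(-\frac{N\beta_+^2E}{3G^3}\Big).$$

At zero slope the bound does not depend on $N$, which is Ukkonen's obstruction. At positive slope it asks for order $G^3/(\beta_+^2E)$ reads. The relevant statistic of an unbridgeable pair is therefore the spacing of its copies.

## 3 Towards optimal assembly

### 3.1 Background

Positional sequencing by hybridization supplies each $K$-mer with an interval of allowed positions [10]. Finding a consistent Eulerian path is NP-hard in general [10, 11], and Bals et al. [12] give algorithms parameterized by the interval length. In our setting the intervals must be inferred, and they shrink as contigs grow. The algorithm below alternates between estimating positions and making forced joins. It identifies unique sequence from read counts, as in [13].

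Fix $1\le K<L$. The $K$-mer graph has nodes $v_t=\mathbf s_t^K$ for $0\le t\le G+1$ and edges $e_t=\mathbf s_t^{K+1}$ for $0\le t\le G$, with equal strings identified. The edge $e_t$ goes from $v_t$ to $v_{t+1}$. An edge that occurs only once in $\mathbf s$ is an *anchor*. Because of the markers, $e_0$ and $e_G$ are anchors.

### 3.2 The algorithm

Given $\epsilon\in(0,1)$ and an integer $H$, put
$$B=L-K,\qquad c=\frac{BN}G,\qquad \Lambda=\ln\frac{4G^2}\epsilon,\qquad \sigma^2=\frac{3\Lambda G^3}{\beta_+^2N}.$$
Let $X_e$ be the number of occurrences of the edge $e$ in the reads.

A *contig* is a walk that begins and ends with an anchor. Consider one end of a contig. Let $h_q$ be the distance, along the contig, between the first and last of the $q$ anchors nearest that end. The *radius* of the end is
$$r=H+1+\min_q\Big(\frac{\sigma}{\sqrt q}+h_q\Big).$$
Its *level* is the average of $X_e$ over those $q$ anchors, for a minimizing $q$.

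A contig $C'\neq C$ is an *admissible successor* of $C$ if two conditions hold:

- a walk of at most $H$ non-anchor edges leads from the end of $C$ to the start of $C'$;
- the levels of these two ends differ by at most $(\beta_+c/G)(r+r')$, where $r,r'$ are their radii.

To *join* two contigs is to concatenate them through a shortest such walk.

> **Algorithm GradientAssembly.**
>
> 1. Form the $K$-mer graph from the reads. Treat the edges with $X_e<4c/3$ as the anchors, and make each one a contig.
> 2. *Peeling step:* While some contig has exactly one admissible successor, join the two.
> 3. *Finishing step:* Consider the orderings of the remaining contigs in which each is followed by an admissible successor. Choose one that minimizes $\sum_e \mathrm{rank}(e)\,X_e$, where $e$ ranges over anchors and $\mathrm{rank}(e)$ is the place of $e$ among them. Join the contigs in this order and return the sequence.

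### 3.3 Sufficient conditions

We next describe, in terms of $\mathbf s$, what peeling can leave unresolved.

A *junction* is the position $j>0$ of an anchor. Let $j^-$ be the position of the previous anchor. The *entry* of $j$ is $v_{j^-+1}$ and its *exit* is $v_j$. Its *route* is the possibly empty walk that $\mathbf s$ takes between them. For junctions $j\ne k$, there is a *link* $j\to k$ if a walk of at most $H$ non-anchor edges leads from the entry of $j$ to the exit of $k$. The *span* of the link is $|j-k|$.

Cutting $\mathbf s$ at a set $S$ of junctions produces contigs. Let $\mathrm{in}(j)$ and $\mathrm{out}(j)$ be the contigs before and after $j\in S$. A link $j\to k$ between members of $S$ is *live in $S$* if
$$\mathrm{in}(j)\ne\mathrm{out}(k)\qquad\text{and}\qquad |j-k|\le\kappa(r+r'),\quad \kappa=2\beta_+/\beta_- .$$
Here $r,r'$ are the radii of the end of $\mathrm{in}(j)$ and the start of $\mathrm{out}(k)$.

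Call $S$ a *tangle* if every $j\in S$ has a link $j\to k$ that is live in $S$. Tangles are the analogue of stopping sets in iterative decoding [14]. Enlarging $S$ shortens contigs and cannot decrease radii, so live links stay live. Hence the union of all tangles is a tangle, which we call the *core*.

A *rearrangement* $\pi$ is an ordering of the anchors, other than the true one, with the following property: $e_{j^-}$ is followed either by $e_j$, or by $e_k$ for a link $j\to k$ that is live in the core. The first and last anchors stay in place. Let $\delta_\pi(t)$ be the change in rank of the anchor $e_t$, with $\delta_\pi(t)=0$ at non-anchors. Put $E(\pi)=\sum_t\delta_\pi(t)^2$.

**Theorem 3.** *Let $\mathbf s$ be any sequence of length $G\ge3$, and suppose that*

*(a) $c\ge300\Lambda$;*

*(b) every route has at most $H$ edges and is the unique shortest walk of non-anchor edges between its ends.*

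*Then GradientAssembly fails with probability at most*
$$\epsilon+\sum_\pi\exp\Big(-\frac{N\beta_-^2E(\pi)}{11G^3}\Big).$$

For $K\le L/2$, condition (a) holds with $N=O((G/L)\log(G/\epsilon))$. We have not optimized its constant.

Call a junction *repetitive* if its entry occurs more than once in $\mathbf s$.

**Corollary 4.** *Assume (a) and (b). If the repetitive junctions are more than $2\kappa(2\lceil\sigma^{2/3}\rceil+H)$ from one another and from $0$ and $G$, then GradientAssembly fails with probability at most $\epsilon$.*

The corollary allows any pattern of interleaving and any copy numbers. It does not require any repeat to be bridged.

### 3.4 Gap to lower bound

Suppose that $K=L-1$ and that the core consists of the four copies of one interleaved pair, with links only between corresponding copies. Then there is a single rearrangement, namely the swap. Its energy $E(\pi)$ is $(a+m)(m+b)(a+b)$ with the gaps counted in anchors. If most edges in the three segments are anchors, the exponents in Theorems 2 and 3 differ by a factor of about $\frac{11}3(\beta_+/\beta_-)^2$.

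Larger tangles may exist in an arbitrary genome, and we do not prove matching bounds for them. For the random genome, Appendix C shows that the core consists of isolated interleaved pairs. Appendix D shows that the finishing step decides each of them as the likelihood ratio does. This is why Theorem 1(b) has no gap, even in the constant.

## 4 Complexity

Steps 1 and 2 take time polynomial in the size of the data. For Step 3, form the directed graph of admissible successors. A valid ordering visits the strongly connected components one at a time, in topological order. The contribution of a contig to the objective depends only on the set of contigs before it. Dynamic programming over subsets of each component therefore finds the optimum, at an additional cost factor $2^f$, where $f$ is the size of the largest component.

In Theorem 1 we have $f\le3$ with high probability. The algorithm may stop whenever $f>3$, and it then runs in polynomial time on every input.

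## 5 Discussion and extensions

The impossibility of assembly below the critical read length depends on uniform sampling. For a random genome, a fixed gradient of arbitrarily small slope moves the thresholds of Theorem 1 to the same places. The slope affects only the constant factors in the number of reads. Our model leaves out several features of real data.

**Two replication arms.** On a circular chromosome, each coverage level occurs twice. An assembler must then also distinguish positions on opposite arms. Our proofs do not cover this case.

**Steep gradients.** The bound on the range of $w$ lets a single threshold separate anchors from repeated edges. If the rate varies by more than a factor of two, copy numbers must be found in another way, for instance from a second library with flat coverage.

**Bias and noise.** We assume that the sampling rate depends only on position and that reads are exact. Sequence-dependent bias would have to be corrected first. The results are information-theoretic, and we have not tested the algorithm on sequencing data.

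## Appendix A. Proof of Theorem 2

Reveal, for every $t$, the number of reads drawn from the occurrence that starts at $t$ in $\mathbf s$. This can only help the algorithm. The counts are independent Poisson variables, with means $\lambda_t$ under $\mathbf s$ and $\lambda_{t+\delta(t)}$ under $\mathbf s'$. The squared Bhattacharyya coefficient of the two laws is
$$\exp\Big(-\sum_t\big(\sqrt{\lambda_t}-\sqrt{\lambda_{t+\delta(t)}}\big)^2\Big)\ \ge\ \exp\Big(-\frac{(N\beta_+/G^2)^2E}{4\cdot0.8\,N/G}\Big)\ \ge\ \exp\Big(-\frac{N\beta_+^2E}{3G^3}\Big).$$
The two error probabilities of any test sum to at least half of this quantity. ∎

## Appendix B. Proofs for the algorithm

We use Bernstein's inequality for Poisson sums. If $|g_u|\le g$ and $V=\sum\lambda_ug_u^2$, then $\sum g_uZ_u$ deviates from its mean by $x$ in a given direction with probability at most $\exp(-x^2/(2V+2gx/3))$.

### B.1 Proof of Theorem 3

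Let $Y_t=\sum_{u=t-B+1}^tZ_u$ count the reads containing the occurrence of $e_t$ at $t$. Thus $X_e=\sum_{t:e_t=e}Y_t$. The means $c_t=\mathbb EY_t$ satisfy
$$0.8c\le c_t\le1.2c,\qquad \beta_-c/G\le c_t-c_{t+1}\le\beta_+c/G .$$

**Concentration.** A sum of $Y_t$ over $q$ positions has weights at most $g=\min(B,q)$ and has $V\le1.2gcq$. Put $\theta_q=\sqrt{3\Lambda cg/q}$. By (a), $\theta_q\le c/10$. Bernstein's inequality shows that the average of these $Y_t$ is within $\theta_q$ of its mean, except with probability $2e^{-\Lambda}$.

Apply this to every single position and to every run of successive anchors. There are at most $2G^2$ such sets, so all the estimates hold with probability at least $1-\epsilon$. Assume that they do.

Then every edge is observed, anchors have $X_e\le1.3c$, and other edges have $X_e\ge1.4c$. So Step 1 is correct. Also $\theta_q\le(\beta_+c/G)\sigma/\sqrt q$. Hence, for a correct contig, the level of an end at junction $j$ is within $(\beta_+c/G)r$ of $c_j$. This has two consequences:

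- the true successor of a correct contig is admissible;
- if $\mathrm{out}(k)$ is an admissible successor of $\mathrm{in}(j)$ and $k\ne j$, then $|c_j-c_k|\le2(\beta_+c/G)(r+r')$, so $j\to k$ is live.

**Peeling.** The contig containing $e_G$ has no admissible successor. By the first consequence and (b), induction shows that every join in Step 2 is correct. When the step ends, every remaining junction has a false admissible successor. By the second consequence, these junctions form a tangle, and so lie in the core.

**Finishing.** Step 3 therefore chooses among the true order and some rearrangements. It succeeds if every rearrangement has
$$T_\pi:=\sum_t\delta_\pi(t)Y_t>0 .$$
Put $\zeta=\beta_-c/G$. For anchors, write $c_t=-\zeta\,\mathrm{rank}(e_t)+\nu_t$. Then $\nu$ is nonincreasing, so $\sum\nu_t\delta_\pi(t)\ge0$ by the rearrangement inequality. A permutation preserves the sum of squared ranks, so $\sum\mathrm{rank}(e_t)\delta_\pi(t)=-E(\pi)/2$. Hence $\mathbb ET_\pi\ge \zeta E(\pi)/2$.

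As a combination of the $Z_u$, the statistic $T_\pi$ has weights at most $BG$. By Cauchy–Schwarz it has $V\le1.2cBE(\pi)$. Since $\beta_-\le0.4$, Bernstein's inequality gives
$$\mathbb P(T_\pi\le0)\le\exp\Big(-\frac{\zeta^2E(\pi)}{11cB}\Big)=\exp\Big(-\frac{N\beta_-^2E(\pi)}{11G^3}\Big).$$
A union bound completes the proof. ∎

### B.2 Proof of Corollary 4

A non-repetitive junction has an empty route and no links, so it lies in no tangle. On each side of a repetitive junction there are at least $q=\lceil\sigma^{2/3}\rceil$ adjacent anchors before the next repetitive junction. All relevant radii are thus at most $H+2q$. No link is live, and the core is empty. ∎

## Appendix C. The core of a random genome

Write $f\lesssim g$ if $f\le g\,(\log G)^{O(1)}$. A quantity is *negligible* if it is $O(G^{-\theta})$ for some fixed $\theta>0$. "Whp" means with probability tending to 1.

Let $\mathbf s$ be uniformly random, and put $p=4^{-K}$ and $W_0=G/N^{1/3}$. Throughout this appendix we assume, for a fixed $\eta\in(0,1/3]$, that
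$$K=O(\log G),\qquad Gp\le G^{-\eta},\qquad G\le N\le G^2,\qquad GW_0^3p^2\lesssim1. \tag{1}$$
Then $G^{1/3}\le W_0\le G^{2/3}$ and $W_0^2p\lesssim G^{-1/6}$. We take $\epsilon=1/G$ and $H=3\lceil2/\eta\rceil K$.

The *window* at $x$ is $[x,x+K)$. A *match* is a pair $x\ne x'$ with $v_x=v_{x'}$. It is *left-maximal* if $s_{x-1}\ne s_{x'-1}$. Letter equalities that form a forest on the positions are independent. In particular, given earlier matches whose windows avoid the window at $x'$, the pair $(x,x')$ is a match with probability at most $p$. This holds even if its own two windows overlap.

### C.1 Three lemmas on the $K$-mer graph

**Lemma 5.** *Whp every route has at most $H$ edges.*

*Proof.* Put $f=\lceil2/\eta\rceil$. A longer route contains $3f$ disjoint windows, each matched elsewhere. Each partner window overlaps at most two of them. We can therefore choose $f$ of them in turn, each disjoint from the windows of the earlier chosen matches. The probability of this is $O(G(Gp)^f)=o(1)$. ∎

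**Lemma 6.** *For any $\ell\lesssim1$, whp no two distinct directed walks of at most $\ell$ edges have the same start and the same end. The empty walk is allowed.*

*Proof.* In the free group on the symbols, put $P_x=s_0\cdots s_{x-1}$. A *chain* is a cyclic sequence of matches $(x_1,x_1'),\dots,(x_f,x_f')$. Its $i$th *strand* runs from $x_i'$ to $x_{i+1}$. Its length is $\sum|x_{i+1}-x_i'|$, and its label is $\prod_iP_{x_i'}^{-1}P_{x_{i+1}}$.

Given two walks as in the statement, follow one forwards and the other backwards, assigning to each edge a position where it occurs. This gives a chain with at most $2\ell$ matches and length at most $2\ell$. Its label is conjugate to $\omega\omega'^{-1}$, where $\omega,\omega'$ list the first letters of the edges of the two walks. A walk is determined by this list and its end node, so the label is nontrivial.

Among chains with nontrivial label, $f\le2\ell$, and length at most $2\ell+K(2\ell-f)$, choose one with $f$ minimal. Suppose endpoints of two different strands were less than $K$ apart. Inserting a trip from one to the other and back would split the chain into two chains. Each would have fewer matches and would be at most $K$ longer than the original. One of them would have a nontrivial label, contradicting minimality. So the windows at the endpoints of different strands are disjoint.

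We claim that the $fK$ letter equalities form a forest. This is clear for $f=1$. For $f\ge2$, a position in the windows of strand $i$ lies on at most one equality from match $i$, at most one from match $i+1$, and no others. A cycle must therefore pass through the matches in cyclic order. Each round shifts position by the same amount, so that amount is zero. Hence there are offsets $0\le o_i<K$ with $x_i'+o_i=x_{i+1}+o_{i+1}$ for all $i$. Let $u_i$ be the first $o_i$ letters of $v_{x_i}$. Then $P_{x_i'}^{-1}P_{x_{i+1}}=u_iu_{i+1}^{-1}$, and the label is trivial. This contradiction proves the claim.

For some $\ell'\lesssim1$, there are at most $(G\ell')^f$ choices of positions for such a chain. Each choice that gives a forest is realized with probability at most $p^f$. Finally, $\sum_{f\ge1}(G\ell'p)^f\to0$. ∎

Lemmas 5 and 6 give condition (b) of Theorem 3.

Call two positions *near* if their nodes are joined by a walk of at most $2H$ edges, ignoring directions. When Lemma 5 holds, the two ends of a link are near. A family of at most three pairs $(x_i,x_i')$ is *independent* if it can be ordered and oriented so that each $x_i'$ is more than $R$ from $x_i$ and from all positions in earlier pairs.

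**Lemma 7.** *There is $R_1\lesssim1$ such that, for $R\ge R_1$, a fixed independent family of $k\le3$ pairs consists of near pairs with probability at most $(Rp)^k$.*

*Proof.* Represent each connecting walk as a sequence of positions from $x_i$ to $x_i'$. It has at most $2H$ steps of $\pm1$ and at most $2H+1$ jumps along matches.

Process the walks in order, marking $x_i$ when walk $i$ begins. *Record* a jump if it lands at distance at least $K$ from all marks, and in that case mark both of its ends. There are at most $M=3(4H+3)$ marks, and the current position is always within $K+2H$ of a mark.

Put $R_0=M(K+2H)$. Tracing marks backwards shows that $x_i'$ is within $R_0$ of one of $x_1,\dots,x_i$ or of a recorded landing point. If $R>2R_0$, independence forces the $x_i'$ to be within $R_0$ of $k$ distinct recorded landing points.

A specified list of $f$ recorded jumps consists of matches with probability at most $p^f$. Each jump has at most $3R_0$ possible sources, given the earlier ones. The $k$ special jumps have at most $3R_0$ possible landing points each, and the others have at most $G$. The total probability is at most
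$$\sum_{f\ge k}f^k(3R_0)^{f+k}G^{f-k}p^f=O\big((R_0^2p)^k\big).\qquad∎$$

### C.2 Consequences for links

Put $W=12\kappa(H+1)\sigma^{2/3}$, so that $W_0\lesssim W\lesssim W_0$. Fix $R\lesssim1$ with
$$R\ge\max\{R_1,\ 100(H+K),\ \log G,\ GW^3p^2\}.$$
Assume the conclusions of Lemma 5, and of Lemma 6 with $\ell=100R$. From now on, "live" means live in the core, and contigs are those cut out by the core.

The *length* of a contig is the distance between the junctions that bound it, with $0$ and $G+1$ used at the ends of $\mathbf s$. A contig of length $h$ has at least $h/(H+1)$ anchors. Taking $q=\min\{\lceil h/(H+1)\rceil,\lceil\sigma^{2/3}\rceil\}$ in the definition of the radius gives
$$r\le\sigma\sqrt{(H+1)/h}+3(H+1)\sigma^{2/3}.$$
It follows that:

**(S)** If $j\to k$ is live with span $D>W$, then $\mathrm{in}(j)$ or $\mathrm{out}(k)$ has length at most $W^3/D^2$. In particular, $D\le W^{3/2}$.

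A *site* is an interval of length at most $20R$. In the following statements, any two sites are equal or disjoint, and $P\ne Q$.

**(P0)** Every link has span greater than $20R$.

**(P1)** Two different junctions of $P$ cannot both link into $Q$.

**(P2)** Suppose a junction of $P$ links to $k\in Q$, and a later junction of $Q$ links into a site $U$. Then $U\ne P$, and no junction of $P$ links into $U$.

Each statement follows from Lemma 6.

For (P0), suppose $j\to k$ has span at most $20R$. If $j<k$, the link and the walk along $\mathbf s$ are different walks from the entry of $j$ to $v_k$, since only the second uses the anchor $e_j$. If $k<j$, the link and the walk along $\mathbf s$ form a nonempty closed walk.

For (P1), let $j<j'$ be the two junctions. From the entry of $j$, either take its link at once or follow $\mathbf s$ to the entry of $j'$ and take that link. Then follow $\mathbf s$ to the right end of $Q$. Only the second walk uses $e_j$.

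For (P2), the two given links yield a walk from the entry of the first junction of $P$ to the right end of $U$. This walk uses $e_k$. If $U=P$, or if $P$ links into $U$, there is another such walk that avoids $e_k$.

### C.3 Long links are not live

Put $D_*=R^6W$.

**Lemma 8.** *Whp every live link has span at most $D_*$.*

*Proof.* A *$D$-pair* is a near pair of positions whose distance lies in $(R,D]$. For each $D=2^iD_*\le2W^{3/2}$ with $i\ge1$, put
$$y=4W^3/D^2\ge1,\qquad z=R^{11}y\le4D/R^7 .$$
By Lemma 7, whp the following hold for all $O(\log G)$ values of $D$.

- **(E1)** No $D$-pair has an end within $2z$ of $0$ or $G$. The expected number of violations is $O(zDRp)\lesssim W^2p$.
- **(E2)** No independent family of three $D$-pairs is connected, where two pairs count as adjacent if they have ends within $z$ of each other. The expected number is $O(GD^3z^2(Rp)^3)\lesssim W^2p$.
- **(E3)** If two independent $D$-pairs $\{x_1,x_1'\}$ and $\{x_2,x_2'\}$ have $|x_1-x_2|\le y$, then $|x_1-x_1'|$, $|x_2-x_2'|$ and $|x_1'-x_2'|$ all exceed $D/R^5$. The expected number of violations is $O(Gy\,D^2R^{-5}(Rp)^2)=O(R^{-2})$.

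Suppose that a live link $\mathcal X:j\to k$ of largest span has span in $(D/2,D]$ for one of these $D$. By (S) and (E1), there is a third core junction $j'$ within $y$ before $j$ or within $y$ after $k$. Let $\mathcal Y:j'\to k'$ be a live link.

The pairs $\mathcal X$ and $\mathcal Y$ are independent. Otherwise, by (P0), $\mathcal Y$ would join the $R$-neighborhoods of $j$ and $k$. This contradicts (P1) if $j'$ precedes $j$, and (P2) if $j'$ follows $k$.

Consider the $R$-neighborhoods of $j,k,j',k'$. By (E3), they lie in three groups at mutual distance at least $D/(2R^5)$. One group contains $j'$ and its neighbor among $j,k$. By (E2), a live link with an end within $z$ of $j,k,j'$ or $k'$ has both ends in these neighborhoods. Every core junction has a live link, so every core junction within $z$ of the four points lies in one of the neighborhoods.

*Case 1: $j'$ is more than $10R$ from its neighbor.* The four neighborhoods are disjoint sites. A live link $\mathcal Z$ between a site of $\mathcal X$ and a site of $\mathcal Y$ would make $\mathcal X,\mathcal Z,\mathcal Y$ independent, in that order. This contradicts (E2). So live links from either site of $\mathcal X$ end in the other one.

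By (P1), $j$ and $k$ are the only core junctions in their sites. Hence $k\to j$ is also live. By (S), two of the four contigs adjacent to $j$ and $k$ have length at most $y$. But every other core junction within $y$ of $j$ or $k$ lies in the site of $j'$. That site is on one side of just one of them, a contradiction.

*Case 2: $j'$ is within $10R$ of its neighbor.* The three groups are now three sites. A live link from one of them ends in another, and so has span at least $D/(2R^5)>W$. The short contig supplied by (S) has length at most $R^{10}y$. By (E1) and the preceding paragraphs, it lies between two core junctions of one site. Therefore:

$(*)$ A live link from the first core junction of a site ends at a core junction that is not the last of its site.

Let the first core junction of a site $P$ have a live link into $Q$. By $(*)$, $Q$ has a core junction later than the target. By (P2), the live link from that junction goes into the third site $U$, and no junction of $P$ links into $U$. By (P1), $P$ then contains only one core junction. Again by (P1), the live link from the first core junction of $Q$ cannot go into $U$, so it goes into $P$. This contradicts $(*)$. ∎

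### C.4 Short links form isolated pairs

Call a quadruple $t_1<t_2<t_3<t_4$ *present* if $(t_1,t_3)$ and $(t_2,t_4)$ are left-maximal matches.

**Proposition 9.** *Under (1), whp the core is a union of groups $j_1<j_2<j_3<j_4$ that occupy disjoint intervals. The live links of a group are exactly $j_1\leftrightarrow j_3$ and $j_2\leftrightarrow j_4$. Each group has a present quadruple with $|t_i-j_i|\le2R$ for all $i$ and with all gaps in $(R,3D_*]$.*

*Proof.* By Lemma 7, whp there is no independent family of any of the following kinds.

- **(E4)** Three $D_*$-pairs within an interval of length $3D_*$. The expected number is $\lesssim GW^5p^3\lesssim W^2p$.
- **(E5)** Two $D_*$-pairs with ends within $5R$ of each other. The expected number is $\lesssim GW^2p^2\lesssim1/W$.
- **(E6)** Two $D_*$-pairs within an interval of length $3D_*$, together with a near pair of any span that shares an end with one of them. The expected number is $\lesssim G^2W^3p^3\lesssim Gp$.

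Suppose two core junctions are within $5R$ of each other. By (P0) and (P1), the targets of their live links are more than $R$ apart. The two links are then independent, contradicting (E5). So core junctions are more than $5R$ apart.

By (E5) again, two live links cannot share exactly one junction. The live links therefore pair up the core junctions, and each pair is live in both directions. Call such a pair a *chord*.

If $j<k$ is a chord, then $k\to j$ is live, so $\mathrm{in}(k)\ne\mathrm{out}(j)$. Thus every chord $\mathcal X$ contains an end of another chord $\mathcal Y$ in its interior. The chord $\mathcal Y$ also contains an end of another chord, which must be $\mathcal X$ by (E4). So $\mathcal X$ and $\mathcal Y$ interleave. By (E4), no other core junction lies in the interval they occupy.

It remains to locate the matches. Represent the walk that makes the ends $j,k$ of $\mathcal X$ near as a sequence of steps and jumps. Every position $x$ visited is near $j$. If some such $x$ were more than $R$ from both $j$ and $k$, then $\mathcal X,(j,x),\mathcal Y$ would be independent, contradicting (E6). So some jump joins the $R$-neighborhoods of $j$ and $k$. Extend this match to the left until it is left-maximal. By Lemma 5, it moves by at most $H$. Doing the same for $\mathcal Y$ gives the quadruple. ∎

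The contigs around a group appear in the order $U,A,M,A',V$. The only other order allowed by its links is $U,A',M,A,V$. The components in Section 4 therefore have size at most 3. Every rearrangement is a product of such swaps in different groups, and $T_\pi$ is additive over the groups.

## Appendix D. Critical window calculations

### D.1 Proof of Theorem 1(a)

Take $K=\lceil\alpha'\log_4G\rceil$ with $3/2<\alpha'<\alpha$, and $N=C_1G$. For large $C_1$, both (1) and condition (a) of Theorem 3 hold. The expected number of present quadruples with gaps in $(R,3D_*]$ is $\lesssim GW_0^3p^2\le G^{3-2\alpha'}$, which is negligible. By Proposition 9, the core is empty whp, and Theorem 3 applies. The negative statement was proved in Section 2.1. ∎

### D.2 One interleaved pair

For Theorem 1(b), take $K=L-1$, so that $Y_t=Z_t$. Again (1) and condition (a) of Theorem 3 hold. Moreover,
$$\tfrac9{16}\,GW_0^3p^2=4n^2/N\to4\tau. \tag{2}$$

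Fix $\rho\lesssim1$ with $\rho\ge\log G$ and $\rho W_0\ge3D_*$. Call a quadruple *local* if its gaps lie in $[W_0/\rho^3,\rho W_0]$. A local quadruple away from the markers is present with probability $(3p/4)^2$, and the expected number of present local quadruples is $\lesssim1$.

The expected number of present quadruples with gaps in $(R,\rho W_0]$ and some gap below $W_0/\rho^3$ is $O(1/\rho)$. So whp all the quadruples in Proposition 9 are local.

For a local quadruple, let $\delta$ and $E$ be as in Section 2.2, and put $x=t_1/G$. Define
$$T=\sum_t\delta(t)Z_t,\qquad I(x)=\frac{w'(x)^2}{w(x)},\qquad \gamma=\frac{|w'(x)|}{G\,w(x)},\qquad d^2=\lambda_{t_1}\gamma^2E=\frac{I(x)E}{W_0^3}.$$
The statistic $T$ is independent of $\mathbf s$, and $1\lesssim d\lesssim1$.

We have $\sum\delta(t)=0$ and $\sum t\,\delta(t)=-E/2$. Taylor expansion of $w$ then shows that $\gamma T$ has mean $d^2/2$ and variance $d^2$, up to negligible errors. Its weights are $\lesssim W_0/G$. By the Berry–Esseen theorem, its distribution function differs negligibly from that of the corresponding normal law. In particular, with $\Phi$ the standard normal distribution function,
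$$\mathbb P(T\le0)=\Phi(-d/2)+\text{negligible}, \tag{3}$$
and $\mathbb P(|\gamma T|\le G^{-\theta})$ is negligible for every fixed $\theta>0$.

**Lemma 10.** *Fix a local quadruple, and condition on its being present. Outside an event of negligible probability, $T\ne0$ and the following hold.*

*(i) The swapped sequence has strictly larger likelihood than $\mathbf s$ if $T<0$.*

*(ii) If the quadruple belongs to a group of Proposition 9, with swap $\pi$, then $T_\pi$ has the sign of $T$.*

*Proof.* If the window at $t$ avoids the letters conditioned on, then $e_t$ is a non-anchor with conditional probability at most $Gp$. By Markov's inequality, we may assume that $[t_1,t_4)$ contains at most $W_0G^{-\eta/2}$ non-anchors. Fix such an $\mathbf s$. In each part it suffices to compare the relevant statistic with $\gamma T$, showing that the difference has negligible mean and variance. Chebyshev's inequality and the bound following (3) then give the conclusion.

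For (ii), $|\delta_\pi-\delta|=O(W_0G^{-\eta/2})$ at all but $O(W_0G^{-\eta/2})$ positions, and $|\delta_\pi-\delta|\lesssim W_0$ everywhere. Both functions sum to zero and are supported within distance $\lesssim W_0$ of $t_1$. Hence
$$|\mathbb E\,\gamma(T_\pi-T)|\le\gamma\sum_t|\lambda_t-\lambda_{t_1}|\,|\delta_\pi(t)-\delta(t)|\lesssim\frac{NW_0^3}{G^3}G^{-\eta/2}=G^{-\eta/2}.$$
The variance $\gamma^2\sum\lambda_t(\delta_\pi(t)-\delta(t))^2$ obeys the same bound.

For (i), let $\bar\lambda_e$ and $\bar\lambda_e'$ be the mean counts of the read $e$ under the original and swapped sequences. Put $\phi_e=\ln(\bar\lambda_e'/\bar\lambda_e)$. The total means agree, so the log-likelihood ratio is $\mathcal L=\sum_tZ_t\phi_{e_t}$.

For an anchor, $\phi_{e_t}=-\gamma\delta(t)$ up to an error $\lesssim(W_0/G)^2$. For a non-anchor with $f$ copies in total and $f_0$ copies in $[t_1,t_4)$, we have $|\phi_e|\lesssim(f_0/f)W_0/G$. Thus the non-anchors contribute $\lesssim G^{-\eta/2}$ to $\sum\bar\lambda_e\phi_e^2$, and likewise to $\sum\lambda_t\gamma^2\delta(t)^2$. It follows that $\mathcal L+\gamma T$ has negligible variance. Finally,
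$$\mathbb E\mathcal L=-\sum_e\bar\lambda_e\big(\exp(\phi_e)-1-\phi_e\big)=-d^2/2+\text{negligible},$$
so $\mathcal L+\gamma T$ has negligible mean. ∎

### D.3 Counting the misleading pairs

Call a local quadruple *misleading* if it is present and $T\le0$.

**Lemma 11.** *The probability that no quadruple is misleading tends to $e^{-\mu}$.*

*Proof.* We first compute the mean number. The volume of the set of $(a,m,b)\ge0$ with $(a+m)(m+b)(a+b)\le1$ is
$$\frac13\int_0^1\!\!\int_0^{1-a}\frac{dm\,da}{(a+m)(1-a)(1-m)}=\frac23\int_0^1\frac{\ln(1/a)}{1-a^2}\,da=\frac{\pi^2}{12}.$$
Since $E$ is homogeneous of degree three,
$$\int_{\mathbb R_+^3}\Phi\big(-\tfrac12\sqrt{IE}\big)\,da\,dm\,db=\frac{\pi^2}{12}\int_0^\infty\Phi\big(-\tfrac12\sqrt{Iu}\big)\,du=\frac{\pi^2}{6I}.$$
Rescale the gaps by $W_0$ and sum (3) over local quadruples. The integrand is monotone in each gap, so the Riemann sums converge. By (2), the expected number of misleading quadruples is
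$$(1+o(1))\Big(\frac{3p}4\Big)^2GW_0^3\int_0^1\frac{\pi^2}{6I(x)}\,dx\ \longrightarrow\ \mu .$$

Now divide $[1,G]$ into blocks of length $W_1=\lceil W_0G^{1/20}\rceil$. The expected number of present local quadruples for which $[t_1-1,t_4+K)$ is not inside one block is $\lesssim G^{-1/20}$. Ignore these, and let $\xi_i$ count the misleading quadruples in block $i$. The $\xi_i$ are independent, $\sum\mathbb E\xi_i\to\mu$, and $\max\mathbb E\xi_i\to0$. It remains to show that $\sum\mathbb E[\xi_i;\,\xi_i\ge2]\to0$.

If $\xi_i\ge2$, each misleading quadruple in the block is accompanied by a third left-maximal match in the block, of span at least $W_0/\rho^3$. We claim that the letter equalities of the three matches form a forest.

A cycle would alternate between the third match and the first two. Each window of the third match meets at most one of their four windows, so the cycle uses only one of the first two matches. For it to close, that match and the third must have the same shift and overlapping windows. This is impossible for distinct left-maximal matches.

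The three matches therefore occur with probability at most $p^3$. Summing over positions gives
$$\sum_i\mathbb E[\xi_i;\,\xi_i\ge2]\lesssim GW_0^3\,W_1^2\,p^3\lesssim G^{1/10-1/6}.$$
Hence $\prod_i\mathbb P(\xi_i=0)\to e^{-\mu}$. ∎

### D.4 Proof of Theorem 1(b)

The expected number of present local quadruples is $\lesssim1$. So whp the conclusions of Lemma 10 hold for all of them at once.

Under the uniform prior, maximum likelihood has the largest success probability. By Lemma 10(i), it fails whenever a misleading quadruple exists, apart from an event of probability $o(1)$. By Lemma 11, no algorithm succeeds with probability greater than $e^{-\mu}+o(1)$.

Conversely, suppose that no quadruple is misleading. By Proposition 9 and Lemma 10(ii), apart from an event of probability $o(1)$, every rearrangement has $T_\pi>0$. The proof of Theorem 3 then shows that GradientAssembly returns $\mathbf s$, except on a further event of probability at most $1/G$. Its success probability is therefore at least $e^{-\mu}-o(1)$. ∎
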